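# The Exact Price of Verification in PAC Learning from the Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider PAC learning from a crowd in which an $\alpha$ fraction of the workers err on each question with probability at most $\eta<1/2$, the others are arbitrary, and a trusted oracle can be consulted. Zeng and Shen showed that $O(1/\alpha)$ verified queries suffice when $\eta<\alpha/16$. We show that a bounded number suffices if and only if
$$\alpha>\frac{\eta}{\eta^2+(1-\eta)^2}.$$
In this range we determine the optimal number exactly, and attain it in polynomial time with constant labeling overhead. Outside this range the optimum for error rate $\epsilon$ is $\Theta(1/\epsilon)$, with no dependence on the VC dimension. When a second crowd provides pairwise comparisons, the better crowd determines the threshold and, up to an additive logarithm, the number of verified queries. The main tool is a tight Johnson-type bound for ordered pairs of sets.

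## 1 Introduction

Crowdsourcing lets a learner collect several annotations of one instance. Awasthi, Blum, Haghtalab and Mansour [ABHM17] used this to reduce noisy PAC learning to noise-free learning. If an $\alpha$ fraction of the workers are perfect, their algorithm needs only $O(1/\alpha)$ *verified queries* to a trusted oracle, however the other workers behave.

Zeng and Shen [ZS21] replaced the perfect workers by *Massart* workers, who err on each instance with probability at most $\eta$. They kept the $O(1/\alpha)$ bound under the condition $\eta<\alpha/16$. They also added a second crowd, with a $\beta$ fraction of Massart workers, which answers pairwise comparisons. Their algorithm for two crowds requires $\eta<\min(\alpha,\beta)/16$ and makes $O(1/\alpha+1/\beta)$ verified queries.

These conditions come from the analysis of a pruning rule. The noise assumption itself bounds a worker's error on each question separately, so it covers workers whose mistakes are linked, for example by a misreading of the instructions. We ask what this assumption really permits.

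> If honest workers are only promised to answer each question correctly with probability $1-\eta$, exactly how many verified queries does learning take? With two crowds, which one sets the price?

### 1.1 Warmup: a crowd that supports every target

Suppose exactly one of $x_1,\dots,x_n$ is positive. Consider a crowd in which each worker is *idle* with probability $\eta\alpha$, and then labels everything negative. A worker who is not idle labels each instance positive independently with probability $\rho=(1-\eta)\alpha/(1-\eta\alpha)$.

Fix any $i$. The workers who are idle or label $x_i$ positive form an $\alpha$ fraction of the crowd. If $x_i$ is the positive instance, they err on $x_i$ with probability $\eta$, and on each other instance with probability $(1-\eta)\rho$. The latter is at most $\eta$ exactly when
$$\alpha\le\theta(\eta):=\frac{\eta}{\eta^2+(1-\eta)^2}.$$
In this range the same crowd is legitimate for all $n$ targets, and the oracle has to do all the work. We show that this obstruction identifies the true threshold.

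### 1.2 Main results

Let $\mathcal H=\{\operatorname{sign}\circ f:f\in\mathcal F\}$ have VC dimension $d\ge1$, where $\operatorname{sign}(0)=1$. The target is $h^*=\operatorname{sign}\circ f^*\in\mathcal H$, and instances come from an arbitrary distribution $D$. The true comparison of a pair is $Z^*(x,x')=\operatorname{sign}(f^*(x)-f^*(x'))$. The learner must output $h$ with $\operatorname{err}_D(h)=\Pr_{x\sim D}[h(x)\ne h^*(x)]\le\epsilon$, with probability at least $1-\delta$.

All queries concern instances drawn from $D$. The trusted oracle answers both kinds of query. Each draw from a crowd gives a new, independent worker with a random table of answers, which is independent of the learner's instances and coins. A worker may be asked many questions. Fix $\alpha,\beta\in(0,1]$ and $\eta\in[0,1/2)$.

**Assumption 1.** A label worker is Massart with probability at least $\alpha$. Given that it is Massart, it errs on any fixed instance with probability at most $\eta$.

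**Assumption 2.** A comparison worker is Massart with probability at least $\beta$. Given that it is Massart, it errs on any fixed pair with probability at most $\eta$.

**Assumption 3.** A polynomial-time algorithm $\mathcal A_{\mathcal H}$ returns a member of $\mathcal H$ consistent with a given labeled set, or reports that none exists.

Call an integer $N\ge1$ *admissible* for $(\alpha,\eta)$ if
$$kN(1-\eta)\alpha\ \le\ \binom N2\eta\alpha+\binom{k+1}2(1-\eta\alpha)\qquad\text{for all }k\in\{0,\dots,N\}.\tag{1.1}$$
The value $N=1$ is always admissible. Define
$$V(\alpha,\eta):=\sup\{N:N\text{ is admissible}\}-1.$$

Our upper bounds hold for every class satisfying Assumption 3. Our lower bounds hold already for halfspaces in $\mathbb R^3$, with unlimited computation and crowd queries.

**Theorem 1** (Theorems 10, 12 and 13, informal). *Consider a label crowd, and let $\epsilon,\delta$ be small. If $\alpha>\theta(\eta)$, the optimal number of verified queries is exactly $V(\alpha,\eta)<\infty$, and it is attained in polynomial time with constant labeling overhead. If $\alpha\le\theta(\eta)$, the optimal number is $\Theta(1/\epsilon)$.*

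**Remark 2.** We have $V(\alpha,0)=\lfloor1/\alpha\rfloor-1$. For fixed $\eta$, the quantity $V$ diverges like $1/(\alpha-\theta(\eta))$ at the threshold. With 80% adversarial workers, [ZS21] requires $\eta<0.0125$, while the true limit is $\eta\approx0.149$. For example, $V(0.2,0.1)=10$.

**Theorem 3** (Theorems 10–13, informal). *Consider both crowds, let $\mu=\max(\alpha,\beta)$, and let $\epsilon,\delta$ be small. If $\mu>\theta(\eta)$, the optimal number of verified queries lies between*
$$V(\mu,\eta)\qquad\text{and}\qquad V(\mu,\eta)+8+\frac{64\ln(2/\alpha)}{(1-2\eta)^2}.$$
*It is also at least $\log_2(1/\alpha)-2$. If $\mu\le\theta(\eta)$, the optimal number is $\Theta(1/\epsilon)$.*

**Remark 4.** For $\eta\le\mu/16$ and $\alpha\le1/2$, the optimum is therefore
$$\Theta\big(\min(1/\alpha,1/\beta)+\log(1/\alpha)\big)$$
with absolute constants. For constant $\beta$, this is exponentially smaller than the $O(1/\alpha+1/\beta)$ of [ZS21].

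**Remark 5** (scope). The algorithms need no independence between a worker's errors on different questions. The lower bound $V$ uses dependent errors, so it makes no claim about the narrower model with independent errors. We treat $\alpha,\beta,\eta,\delta$ as constants when counting crowd queries and time, and we do not limit the load on a worker. Assumption 3 is the consistency oracle of [ABHM17], whereas [ZS21] assumes a realizable PAC learner.

### 1.3 Overview of techniques

**Certifying without pruning.** A wrong answer to a verified question does not show that a worker is adversarial, so we never remove anyone. We keep the polytope of all fractional groups of workers that could still be the honest group. The oracle is called only if both answers to the current question are supported by groups in this polytope.

**An ordered Johnson bound.** The group that supports a wrong answer at one oracle call must have passed the earlier tests, but need not pass the later ones. This gives a set system whose intersections are bounded in only one direction. A lower bound needs a symmetric system, as in the warmup. We show that the two kinds of system have exactly the same maximum length.

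**Using the better crowd.** Once comparisons are certified, two verified labels check the labeling of an entire sample. A failed check exposes a mistake, and a weighted vote of the label workers makes only logarithmically many mistakes in $1/\alpha$.

### 1.4 Additional notations and definitions

Let $\epsilon,\delta\in(0,1)$ and
$$m_{\epsilon,\delta}=\Big\lceil\frac C\epsilon\Big(d\ln\frac2\epsilon+\ln\frac2\delta\Big)\Big\rceil,\qquad m=m_{\epsilon,\delta},$$
where $C$ is the absolute constant of Lemma 16. The numbers of crowd labels, crowd comparisons and verified queries are $m_L$, $m_C$ and $m_V$. The overheads are $\Lambda_L=m_L/m$ and $\Lambda_C=m_C/m$. From here on, $O(\cdot)$ may hide a dependence on $\alpha,\beta,\eta,\delta$, but never on $d$ or $\epsilon$.

A *question* $z$ is an instance or an ordered pair of instances. Its true answer is $y^*(z)$, and worker $w$ answers $w(z)$.

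A *committee* $W$ consists of $K$ workers drawn from one crowd. It is *$(\alpha',\eta')$-valid* on a set $Q$ of questions if there is $W^*\subseteq W$ with $|W^*|\ge\alpha'K$ such that, on each question in $Q$, at most $\eta'|W^*|$ members of $W^*$ are wrong.

## 2 Related Works

The closest works are [ABHM17] and [ZS21], discussed above. Crowdsourced PAC learning with a reliable majority and comparisons appears in [ZS22], and with classification noise in [HR19]. The semi-verified model is due to [CSV17]; see also [SVC16]. Meister and Valiant [MV18] found a sharp threshold of a different kind, for workers who each answer a bounded number of questions with independent noise. Kleindessner and Awasthi [KA18] allow arbitrarily correlated errors among a minority of the workers. To our knowledge, neither $\theta$ nor $V$ has appeared before.

Querying only when two consistent explanations disagree is the principle of selective sampling [CAL94] and KWIK learning [LLWS11]. Our ordered and symmetric systems play the roles of the eluder dimension [RV13] and the star number [HY15], which can be far apart in general. Our counting argument extends Johnson's bound for constant-weight codes [Joh62].

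The remaining ingredients are known. We use weighted majority [LW94] and Angluin's conversion of a mistake bound into a PAC guarantee [Ang88]. Constant overhead comes from the random-walk filter of [ABHM17] and a majority of three hypotheses [Sch90, Sim15]. Labeling by comparisons and binary search follows [XZS+17, ZS22], and comparing with an anchor follows [ZS22]. The embedding of singletons as halfspaces in $\mathbb R^3$ is from [KLMZ17].

## 3 Main Algorithms and Guarantees

We first turn a committee into an error-free source of answers, and then use that source for learning. All proofs are in the appendix.

### 3.1 Certifying answers: Algorithm 1

**Algorithm 1: Certify$(z)$.** The parameters are a committee $W$ of size $K$ and numbers $\alpha',\eta'$. A list $T$ of verified pairs is initially empty and persists across calls.

1. Ask every member of $W$ the question $z$.
2. Call $y\in\{\pm1\}$ *plausible* if some $g\in[0,1]^W$ satisfies
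$$\sum_wg_w=\alpha'K,\qquad\sum_{w:\,w(z')\ne y'}g_w\le\eta'\alpha'K\quad\text{for all }(z',y')\in T\cup\{(z,y)\}.$$
3. If exactly one answer is plausible, return it. Otherwise obtain $y^*(z)$ from the oracle, append $(z,y^*(z))$ to $T$, and return $y^*(z)$.

Step 2 consists of two linear programs. The following lemma controls how often the oracle is called.

**Lemma 6** (ordered Johnson bound). *Consider families of events $S_j\subseteq G_j$, $1\le j\le N$, with $\Pr[G_j]=\alpha$ and $\Pr[S_j]=(1-\eta)\alpha$. The following are equivalent.*

- *(a) $N$ is admissible for $(\alpha,\eta)$.*
- *(b) Some such family has $\Pr[S_i\cap G_j]\le\eta\alpha$ for all $i<j$.*
- *(c) Some such family has $\Pr[S_i\cap G_j]\le\eta\alpha$ for all $i\ne j$.*

*In particular, the admissible integers are exactly those with $1\le N\le V(\alpha,\eta)+1$.*

**Proposition 7.** *$V(\alpha,\eta)$ is finite if and only if $\alpha>\theta(\eta)$. In that case*
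$$\lfloor1/\alpha\rfloor\le V(\alpha,\eta)+1\le J:=\frac{(1-2\eta)(1-\eta\alpha)}{(\eta^2+(1-\eta)^2)\alpha-\eta},$$
*and there are rationals $\alpha'\in(0,\alpha)$ and $\eta'\in(\eta,1/2)$ with $V(\alpha',\eta')\le V(\alpha,\eta)$. For fixed $\eta>0$, the difference $J-V$ stays bounded as $\alpha\downarrow\theta(\eta)$.*

**Proposition 8.** *If $W$ is $(\alpha',\eta')$-valid on $Q$, then Certify answers any sequence of questions from $Q$ correctly, using at most $V(\alpha',\eta')$ verified queries in total.*

### 3.2 Learning with label-only queries: Algorithm 2

A committee of size $O(\log m)$ is valid on a whole sample with high probability (Lemma 15). Certifying every label therefore already achieves $m_V\le V$, with logarithmic overhead. To remove the logarithm, we learn weights on the committee and use single weighted votes to choose the instances worth certifying.

Put
$$\kappa=\frac{1-2\eta'}4,\qquad M=\Big\lfloor\frac{\ln(1/\alpha')}{2\kappa^2}\Big\rfloor.$$
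The weights $p$ start at 1. An *update on $(z,y)$* multiplies $p_w$ by $e^{-4\kappa}$ whenever $w(z)\ne y$. A question is *hard for $p$* if the members who answer it wrongly carry at least a $\frac12-\kappa$ fraction of the weight.

The routine **Calibrate** reads i.i.d. questions with their true answers, and updates on each one that is currently hard. It returns $p$ after $\ell=\lceil\frac8\epsilon\ln\frac{10(M+1)}\delta\rceil$ consecutive questions without an update. It aborts instead of making an $(M+1)$-st update, so it reads $O(1/\epsilon)$ questions.

**Lemma 9.** *(i) If $W$ is $(\alpha',\eta')$-valid on $Q$, any sequence of updates on currently hard questions from $Q$, with their true answers, has length at most $M$.*

*(ii) For any fixed $W$, the probability that Calibrate returns weights whose hard questions have mass greater than $\epsilon/8$ is at most $\delta/10$.*

The main algorithm uses a routine Label that labels a set of instances, and a *proxy question* $z(x)$ for each instance $x$. In the label-only setting, Label calls Certify on each instance, and $z(x)=x$.

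**Algorithm 2: Main algorithm.** Let $R=\lceil\ln(1/\epsilon)/(2\kappa^2)\rceil$.

*Phase 0.* Obtain $p$ by running Calibrate on questions $z(x)$, $x\sim D$, with answers from Certify.

*Phase 1.* Apply Label to $m_{\sqrt\epsilon,\delta/10}$ fresh instances, obtaining $A_0$. Set $h_1=\mathcal A_{\mathcal H}(A_0)$.

*Phase 2.* For $i=1,2$:

1. Draw $m_{\kappa\epsilon/2,\delta/10}$ fresh instances.
2. For each such $x$, start a counter at 1 and repeat the following up to $R$ times. Draw $w\in W$ with probability proportional to $p_w$. Add 1 if $w(z(x))\ne h_i(x)$, and subtract 1 otherwise. Discard $x$ as soon as the counter reaches 0.
3. Apply Label to the instances that were kept, obtaining $A_i$. Set $h_{i+1}=\mathcal A_{\mathcal H}(A_0\cup\dots\cup A_i)$.

Return $\operatorname{Maj}(h_1,h_2,h_3)$.

**Theorem 10.** *Suppose Assumptions 1 and 3 hold and $\alpha>\theta(\eta)$. With suitable parameters, with probability at least $1-\delta$, Algorithm 2 runs in polynomial time, returns a hypothesis of error at most $\epsilon$, and has*
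$$m_V\le V(\alpha,\eta),\qquad\Lambda_L=O(1+\sqrt\epsilon\log d).$$

The overhead is constant when $\epsilon\le\log^{-2}d$, the same range as in [ZS21].

### 3.3 Comparison-equipped algorithm: Algorithm 3

Now Certify, Calibrate and the counters use a committee of comparison workers. We also keep a label committee with its own weights, which persist across calls. Its parameters are $(\alpha/2,(1+2\eta)/4)$. The following routine serves as Label.

**Algorithm 3: Compare-and-Check$(U)$.** Order $U$ by $f^*$, breaking ties by index. Any one comparison in this order takes one call to Certify.

1. Set $U'=U$. While $U'$ is nonempty, find its median $x$, split $U'$ at $x$, and take the weighted majority of the label committee on $x$.
   - If the vote is $+1$, mark $x$ and the larger elements of $U'$ positive, and remove them from $U'$.
   - Otherwise mark $x$ and the smaller elements of $U'$ negative, and remove them from $U'$.
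2. Obtain verified labels for the smallest element marked positive and the largest element marked negative, where they exist.
3. If these marks are right, return all the marks. Otherwise update the label weights on one of these elements that was wrongly marked, using its true label, and return to Step 1.

The full learner first labels $\lceil\frac8\epsilon\ln\frac{10}\delta\rceil$ instances in this way. If none is positive, it outputs the constant $-1$. Otherwise it takes the smallest positive one as an anchor $x^+$, and runs Algorithm 2 with $z(x)=(x,x^+)$.

**Theorem 11.** *Suppose Assumptions 1–3 hold and $\beta>\theta(\eta)$, with $\alpha>0$ arbitrary. With suitable parameters, with probability at least $1-\delta$, this learner runs in polynomial time, returns a hypothesis of error at most $\epsilon$, and has*
$$m_V\le V(\beta,\eta)+8+\frac{64\ln(2/\alpha)}{(1-2\eta)^2},\qquad m_L=O(\log^2m),\qquad\Lambda_C=O(1+\sqrt\epsilon\log d).$$

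In particular $\Lambda_L=o(1)$ as $m\to\infty$, although $m_L$ exceeds the bound of [ZS21] by about one logarithmic factor. For Theorem 3, use Theorem 10 when $\alpha\ge\beta$ and Theorem 11 otherwise.

### 3.4 Optimality and the other side of the threshold

**Theorem 12.** *Consider homogeneous halfspaces in $\mathbb R^3$, and let $\mu=\max(\alpha,\beta)$. Suppose that, whenever Assumptions 1 and 2 hold, a learner achieves error at most $\epsilon$ using at most $q$ verified queries, with probability at least $1-\delta$. Then for every positive integer $n<1/\epsilon$:*

- *(i) if $n\le V(\mu,\eta)+1$, then $q\ge(1-\delta)n-1$;*
- *(ii) if $n\le1/\alpha$, then $q\ge\log_2((1-\delta)n)$.*

*Hence $q\ge V(\mu,\eta)$ when $\epsilon,\delta<1/(V(\mu,\eta)+1)$. If $\mu\le\theta(\eta)$, then $q\ge(1-\delta)/\epsilon-2$.*

Taking $\beta=\alpha$ gives the label-only lower bounds. The rate $1/\epsilon$ can always be attained.

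**Theorem 13.** *Suppose Assumptions 1 and 3 hold, for any $\alpha>0$ and $\eta<1/2$. Then $\mathcal H$ is PAC learnable with $m_V=O(1/\epsilon)$ and $m_L=O(m\log m)$. The running time is polynomial, with degree depending on $\alpha$ and $\eta$.*

## 4 Conclusion

When only the error probability on each question is bounded, the cost of verification has a sharp threshold at $\eta/(\eta^2+(1-\eta)^2)$, and the better crowd decides on which side of it we are. Above the threshold, the cost is exactly $V(\alpha,\eta)$ whenever the label crowd is the better one. The exact cost for $\beta>\alpha$ remains open, as does the optimal crowd overhead near the threshold.

## A Omitted Proofs from Section 3.1

Write $\sigma=(1-\eta)\alpha$ and $b=\eta\alpha$, so that $b<\sigma\le1-b$. Write $a_+=\max(a,0)$.

**Proof of Lemma 6.** Clearly (c) implies (b).

*(b) implies (a).* Fix $k\in\{0,\dots,N\}$ and put $c_j=(j-N+k)_+$, so that $\sum_{j=1}^Nc_j=\binom{k+1}2$. For an outcome $\omega$, define
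$$s=|\{j:\omega\in S_j\}|,\qquad B=\{j:\omega\in G_j\setminus S_j\},\qquad u_j=|\{i<j:\omega\in S_i\}|.$$
The number of pairs $i<j$ with $\omega\in S_i\cap G_j$ is
$$Y=\binom s2+\sum_{j\in B}u_j.$$

For $j\in B$, the number $j-u_j$ is the rank of $j$ among the $N-s$ indices $i$ with $\omega\notin S_i$. These ranks are distinct, so
$$\sum_{j\in B}(c_j-u_j)\le\sum_{j\in B}(j-u_j-N+k)_+\le\sum_{a=1}^{N-s}(a-N+k)_+\le\frac{(k-s)(k-s+1)}2.$$
The last step is an equality if $k\ge s$. If $k<s$, the sum is zero and the product of two consecutive integers is nonnegative.

Since $\frac12(k-s)(k-s+1)=\binom{k+1}2-ks+\binom s2$, we obtain, for every outcome,
$$Y\ge ks-\binom{k+1}2+\sum_{j\in B}c_j.$$
Now $\mathbb EY\le\binom N2b$, $\mathbb Es=N\sigma$, and $\Pr[j\in B]=b$ for each $j$. Taking expectations gives
$$\binom N2b\ge kN\sigma-(1-b)\binom{k+1}2,$$
which is (1.1).

*(a) implies (c).* Let $r=N\sigma/(1-b)\le N$ and $k=\lfloor r\rfloor$. With probability $b$, declare the outcome idle and set $I=\emptyset$. Otherwise choose a size in $\{k,k+1\}$ with mean $r$, and let $I$ be a uniformly random subset of $\{1,\dots,N\}$ of that size. Put
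$$S_j=\{j\in I\},\qquad G_j=S_j\cup\{\text{idle}\}.$$
Then $\Pr[S_j]=(1-b)r/N=\sigma$ and $\Pr[G_j]=\alpha$.

For $s\in\{k,k+1\}$ we have $\binom s2=ks-\binom{k+1}2$. So for $i\ne j$, symmetry and (1.1) give
$$\binom N2\Pr[S_i\cap G_j]=\mathbb E\binom{|I|}2=kN\sigma-(1-b)\binom{k+1}2\le\binom N2b.$$

The final assertion of the lemma holds because (c) passes to subfamilies. ∎

**Proof of Proposition 7.** Let $r=N\sigma/(1-b)$ and $\tau=r-\lfloor r\rfloor$. Passing from $k-1$ to $k$ increases $kr-\binom{k+1}2$ by $r-k$. The maximum is therefore attained at $k=\lfloor r\rfloor$, where it equals $\frac12(r^2-r+\tau(1-\tau))$. Substituting in (1.1), $N$ is admissible if and only if
$$N\Delta+\frac{(1-b)\tau(1-\tau)}N\le\sigma-b,\tag{A.1}$$
where
$$\Delta=\frac{\sigma^2}{1-b}-b=\frac{\alpha\big((\eta^2+(1-\eta)^2)\alpha-\eta\big)}{1-b}.$$

If $\alpha\le\theta(\eta)$, then $\Delta\le0$, and (A.1) holds for all large $N$. Otherwise (A.1) forces $N\le(\sigma-b)/\Delta=J$. For $N=\lfloor1/\alpha\rfloor$ we have $r\le1$, so the maximum above is zero and $N$ is admissible.

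When $V=V(\alpha,\eta)$ is finite, $N=V+2$ strictly violates one of the inequalities (1.1). By continuity it does so for all nearby $(\alpha',\eta')$. Lemma 6 then gives $V(\alpha',\eta')\le V$.

Finally, (A.1) holds whenever
$$\frac NJ+\frac1{4N(\sigma-b)}\le1.$$
Fix $\eta>0$ and let $\alpha\downarrow\theta(\eta)$. Then $J\to\infty$, while $\sigma-b$ stays bounded away from zero. The integer $N=\lfloor J-1/(\sigma-b)\rfloor$ is eventually at least $J/2$, and then satisfies this inequality. ∎

**Proof of Proposition 8.** By validity, the vector $g^*=(\alpha'K/|W^*|)\mathbf 1_{W^*}$ satisfies the constraint of every correctly answered question in $Q$. So the true answer is always plausible, and Certify never errs.

Suppose the oracle is called on $z_1,\dots,z_t$, in this order. Let $E_j$ be the set of members who are wrong on $z_j$. At the $j$-th call the wrong answer was also plausible. Its witness $g^j$ has total weight $\alpha'K$ and satisfies
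$$\sum_{w\in E_j}g^j_w\ge(1-\eta')\alpha'K,\qquad\sum_{w\in E_i}g^j_w\le\eta'\alpha'K\quad(i<j).$$
Set $g^{t+1}=g^*$, which satisfies the second condition for all $i\le t$.

Give $W\times[0,1]$ the uniform measure, and let $G_j=\{(w,u):u<g^j_w\}$, which has measure $\alpha'$. For $j\le t$, choose $S_j\subseteq G_j\cap(E_j\times[0,1])$ of measure $(1-\eta')\alpha'$. Let $S_{t+1}$ be any subset of $G_{t+1}$ of that measure. For $i<j$,
$$\Pr[S_i\cap G_j]\le\frac1K\sum_{w\in E_i}g^j_w\le\eta'\alpha'.$$
By Lemma 6, $t+1$ is admissible for $(\alpha',\eta')$. ∎

## B Omitted Proof of Theorem 10

**Proof of Lemma 9.** (i) By Hoeffding's lemma, an update on a hard question multiplies the total weight by at most $\exp(-4\kappa(\frac12-\kappa)+2\kappa^2)$. After $t$ updates, the members of $W^*$ have made at most $\eta't=(\frac12-2\kappa)t$ errors on average. By Jensen's inequality, their total weight is at least $\alpha'K\exp(-4\kappa(\frac12-2\kappa)t)$. Comparing the two bounds gives $2\kappa^2t\le\ln(1/\alpha')$.

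(ii) At most $M+1$ weight vectors are tried. A vector whose hard questions have mass greater than $\epsilon/8$ survives $\ell$ fresh questions with probability at most $e^{-\epsilon\ell/8}\le\delta/(10(M+1))$. ∎

Define the *ideal run* of a learner by replacing Certify and Label with routines that always return the truth, keeping the same instances, workers and coins.

**Lemma 14.** *Fix the committee's tables, and a proxy with $\Pr_{x\sim D}[y^*(z(x))\ne h^*(x)]\le\epsilon/8$. In the ideal run of Algorithm 2, except with probability $6\delta/10$, either Calibrate aborts or all of the following hold:*

- *the output has error at most $\epsilon$;*
- *the counters use $O(m)$ crowd queries;*
- *the inputs to Certify and Label have total size $O(1/\epsilon+\sqrt\epsilon\,m)$.*

**Proof.** Suppose Calibrate returns $p$. Let $X_0$ be the set of $x$ for which $z(x)$ is hard for $p$ or $y^*(z(x))\ne h^*(x)$. By Lemma 9(ii), $D(X_0)\le\epsilon/4$, except with probability $\delta/10$. By Lemma 16, every $h\in\mathcal H$ consistent with $A_0$ has error at most $\sqrt\epsilon$, except with probability $\delta/10$. Assume both events.

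*The counters.* Consider round $i$ and an instance $x\notin X_0$. Each vote equals $h^*(x)$ independently with probability greater than $\frac12+\kappa$.

If $h_i(x)\ne h^*(x)$, the gambler's ruin formula shows that $x$ is kept with probability at least $1-\frac{1/2-\kappa}{1/2+\kappa}\ge2\kappa$.

If $h_i(x)=h^*(x)$, the counter has drift at most $-2\kappa$, so it makes at most $1/(2\kappa)$ steps in expectation. Keeping $x$ requires at least $R/2$ upward steps. By Hoeffding's inequality this has probability at most $e^{-2\kappa^2R}\le\epsilon$.

*Cost.* The instances that lie in $X_0$ or are misclassified by $h_i$ have mass at most $2\sqrt\epsilon$. A fresh instance therefore takes at most $1/(2\kappa)+2\sqrt\epsilon R=O(1)$ steps in expectation, and is kept with probability at most $3\sqrt\epsilon$. Phase 2 draws $O(m)$ instances. Two applications of Markov's inequality bound the number of steps by $O(m)$ and the number of kept instances by $O(\sqrt\epsilon\,m)$, except with probability $2\delta/10$. Phases 0 and 1 use $O(1/\epsilon)$ and $O(\sqrt\epsilon\,m)$ instances.

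*Error.* Given the history before round $i$, the pairs $(x,\mathbf 1[x\text{ is kept}])$ of that round are i.i.d. The sets $\{(x,1):h(x)\ne h^*(x)\}$, $h\in\mathcal H$, form a family of VC dimension at most $d$. By Lemma 16, except with probability $\delta/10$ per round, every $h\in\mathcal H$ consistent with $A_i$ satisfies
$$\Pr[x\text{ is kept and }h(x)\ne h^*(x)]\le\kappa\epsilon/2.$$
Errors of $h_i$ outside $X_0$ are kept with probability at least $2\kappa$. So the set outside $X_0$ on which both $h$ and $h_i$ err has mass at most $\epsilon/4$. This applies to $h=h_j$ for every $j>i$.

The majority errs only where one of the three pairs errs together. Its error is therefore at most $D(X_0)+3\epsilon/4\le\epsilon$. ∎

**Proof of Theorem 10.** Choose $(\alpha',\eta')$ by Proposition 7. Draw in advance all $O(m)$ instances that the algorithm may use. By Lemma 15, a committee of size $K=O(\log m)$ is $(\alpha',\eta')$-valid on them, except with probability $\delta/10$.

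On this event, Proposition 8 shows that the real run equals the ideal run and that $m_V\le V(\alpha,\eta)$. By Lemma 9(i), Calibrate does not abort. A union bound with Lemma 14 gives, with probability at least $1-\delta$, error at most $\epsilon$ and
$$m_L=O\big(m+(1/\epsilon+\sqrt\epsilon\,m)\log m\big).\tag{B.1}$$
Since $\log m=O(\log d+\log(2/\epsilon))$, we have $\epsilon^{-1}\log m=O(m)$ and $\sqrt\epsilon\log m=O(1+\sqrt\epsilon\log d)$. This gives the stated overhead. The computation consists of the counters, $O(m)$ linear programs of size $O(\log m)$, and three calls to $\mathcal A_{\mathcal H}$. ∎

## C Omitted Proof of Theorem 11

**Proof.** Draw all $O(m)$ instances in advance. Choose the parameters of the comparison committee by applying Proposition 7 to $(\beta,\eta)$. By Lemma 15, two committees of size $O(\log m)$ are valid on all pairs and all instances respectively, except with probability $2\delta/10$.

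*Exact labeling.* Suppose both committees are valid. By Proposition 8, all certified comparisons are right, and they use at most $V(\beta,\eta)$ verified queries.

Step 1 of Algorithm 3 marks an initial segment of the order negative and the rest positive. The true labels are monotone in this order. So if the extreme marks checked in Step 2 are right, all marks are right.

Each checked element was a median, and its mark was the weighted vote on it. A wrong mark is therefore a hard question for the label weights. By Lemma 9(i), the total number of failed passes is at most $M_L=32\ln(2/\alpha)/(1-2\eta)^2$.

Algorithm 3 is called at most four times, so there are at most $M_L+4$ passes. Each uses at most two verified labels, which gives the bound on $m_V$. The real run equals the ideal run, and Calibrate does not abort.

*The anchor.* Consider the ideal run. Let $\Gamma$ be the set of positive instances whose $f^*$-value is smaller than that of every positive instance in the anchor sample. We claim that $D(\Gamma)\le\epsilon/8$, except with probability $\delta/10$.

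This is immediate if $D(f^*\ge0)\le\epsilon/8$. Otherwise let $a\ge0$ be the least number with $D(0\le f^*\le a)\ge\epsilon/8$. The sample meets this set except with probability $\delta/10$. When it does, $\Gamma\subseteq\{0\le f^*<a\}$, which has mass at most $\epsilon/8$.

If the sample has no positive instance, the constant $-1$ errs exactly on $\Gamma$. Otherwise $Z^*(x,x^+)=h^*(x)$ outside $\Gamma$, so Lemma 14 applies. The total failure probability is at most $9\delta/10$.

*Cost.* A median takes linearly many comparisons [BFP+73], and $|U'|$ at least halves at each step. A pass therefore makes $O(|U|)$ calls to Certify and takes $O(\log m)$ label votes. Each call or vote costs $O(\log m)$ crowd queries. Hence $m_L=O(\log^2m)$, and $m_C$ satisfies the bound in (B.1). All steps take polynomial time. ∎

## D Omitted Proofs of Theorems 12 and 13

**Proof of Theorem 12.** We may stop the learner before a $(q+1)$-st verified query. In both parts, $D$ is uniform on $n$ points and the target index $i$ is uniform in $\{1,\dots,n\}$. Since $\epsilon<1/n$, success requires labeling all $n$ points correctly.

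(i) Following [KLMZ17], take
$$x_j=8^j(1,j,j^2),\qquad f_i(x)=\langle(1-2i^2,\,4i,\,-2),x\rangle.$$
Then $f_i(x_j)=8^j(1-2(i-j)^2)$, which is positive exactly when $j=i$.

When $j$ increases by one, $|1-2(i-j)^2|$ changes by a factor of at most 7. So $|f_i(x_j)|$ is strictly increasing in $j$. It follows that for $a<j$, the true comparison of $(x_j,x_a)$ equals the true label of $x_j$. Every informative verified query is therefore a test of the form "is $i=j$?".

Take events $S_j\subseteq G_j$ from Lemma 6(c), with parameters $(\mu,\eta)$ and $N=n$. Each worker, in either crowd, draws an independent outcome $\omega$. It labels $x_j$ positive exactly when $\omega\in S_j$. For $a<j$, it answers $(x_j,x_a)$ with that same label, and $(x_a,x_j)$ with the opposite. It answers $(x_j,x_j)$ correctly.

When the target is $i$, call the worker Massart if $\omega\in G_i$, which has probability $\mu$. Equivalently, a Massart worker uses its private randomness to draw $\omega$ conditioned on $G_i$. It errs on $x_i$ with probability $\Pr[G_i\setminus S_i]/\mu=\eta$. It errs on $x_j$, $j\ne i$, with probability $\Pr[S_j\cap G_i]/\mu\le\eta$. The same bounds hold for comparisons. Thus Assumptions 1 and 2 hold, while the law of the workers' tables does not depend on $i$.

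Fix the instances, the tables and the learner's coins, and consider the run in which every test is answered "no". It tests at most $q$ indices, and its output is correct for at most one target. Every untested target produces this same run. So the learner succeeds on at most $q+1$ targets, and $1-\delta\le(q+1)/n$.

(ii) Take $x_j=(j,1,0)$ and $f_i(x)=\langle(1,\frac12-i,0),x\rangle$. These give $n$ distinct labelings, all with the same comparisons. Make every comparison worker perfect, and let each label worker follow a uniformly random one of the $n$ labelings. A label worker is then perfect with probability $1/n\ge\alpha$, and the law of the tables does not depend on $i$. With all other randomness fixed, the learner has at most $2^q$ possible outputs. Hence $1-\delta\le2^q/n$.

For the final claims, take $n=V(\mu,\eta)+1$ in (i) and use that $q$ is an integer. If $\mu\le\theta(\eta)$, then $V(\mu,\eta)=\infty$, and we take $n=\lceil1/\epsilon\rceil-1$. ∎

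**Proof of Theorem 13.** Draw a sample $U$ of size $m_{\epsilon,\delta/10}$. Have it labeled by a committee of size $O(\log m)$ with parameters $(\alpha/2,(1+2\eta)/4)$. The committee is valid on $U$ except with probability $\delta/10$.

Run Calibrate on the uniform distribution over $U$, taking the answers from the trusted oracle. This uses $O(1/\epsilon)$ verified labels. By Lemma 9, except with a further probability $\delta/10$, the resulting weighted majority $\hat c$ errs on at most an $\epsilon/8$ fraction of $U$.

Now enumerate all sequences of at most $M$ pairs from $U\times\{\pm1\}$. There are at most $(2|U|+1)^M$ of them. For each sequence, apply its updates to the uniform weights, and record the weighted majority labeling of $U$.

The true labeling is in this list. Indeed, by Lemma 9(i), repeatedly updating on a misclassified point with its true label must stop within $M$ steps.

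Use $\mathcal A_{\mathcal H}$ to discard the labelings that $\mathcal H$ does not realize. Output a hypothesis realizing the remaining labeling closest to $\hat c$. It differs from $\hat c$ on at most an $\epsilon/8$ fraction of $U$, and hence from $h^*$ on at most an $\epsilon/4$ fraction. By Lemma 16, its error is at most $\epsilon$, except with probability $\delta/10$. ∎

## E Useful Lemmas

**Lemma 15.** *Under Assumption 1, let $0<\alpha'<\alpha$ and $\eta'>\eta$. Let $Q$ be a finite set of questions chosen independently of a committee of size $K$. The committee fails to be $(\alpha',\eta')$-valid on $Q$ with probability at most*
$$e^{-2(\alpha-\alpha')^2K}+|Q|\,e^{-2(\eta'-\eta)^2\alpha'K}.$$
*The same holds under Assumption 2, with $\beta$ in place of $\alpha$.*

**Proof.** Let $W^*$ be the set of Massart members. By Hoeffding's inequality, the first term bounds $\Pr[|W^*|<\alpha'K]$. Given $W^*$, its members err on a fixed question independently of one another, each with probability at most $\eta$. Apply Hoeffding's inequality again and take a union bound over $Q$. ∎

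**Lemma 16** (relative VC bound, [BEHW89]). *There is an absolute constant $C$ such that the following holds for every probability space, every family of sets of VC dimension at most $d$ satisfying the usual measurability conditions, and all $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every set in the family of measure greater than $\epsilon$ contains more than an $\epsilon/2$ fraction of an i.i.d. sample of size $m_{\epsilon,\delta}$.*
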